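# EXPLICIT WEIGHTS IN THE EFFICIENCY TESTS FOR A DISCRETE MULTICRITERIA PROBLEM

Claude

*Autonomous unpublished manuscript*

A linear convolution of criteria can miss efficient points of a finite multicriteria problem, but it finds them all once the criteria are suitably transformed. Results of this kind are due to R. E. Burkard, H. Keiding, J. Krarup and P. M. Pruzan, W. B. Gearhart, D. J. White, V. A. Emelichev, O. A. Yanushkevich, A. V. Pashkevich and others (see [1–8], and [9, 10] for recent related work). In [1], Emelichev and Yanushkevich showed that one may take exponentials of the criteria, or powers of nonnegative criteria, with explicit bounds on the base and the exponent. Their proof is by contradiction and does not produce the weights. It rests on a quoted convex-hull description of the points found by linear convolution, on facts about the faces of a polytope, and on Carathéodory's theorem.

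This note proves the main theorem of [1], with the same bound, by writing down the weights and checking one chain of inequalities. No convexity and no outside result is used. The same argument gives the second theorem of [1], and an example shows that both bounds are sharp in terms of the parameters they involve. The choice of weights is borrowed. Reciprocal weights are classical for the minimax convolution [11, 12], and C. Büsing, K.-S. Goetzmann, J. Matuschke and S. Stiller [8] applied them to $\ell^p$-norms with integer data. Their result, the closest one known to me, is compared with ours at the end.

Let $n\ge 2$ and $N_n=\{1,2,\dots,n\}$. Let $Y\subset\mathbb R^n$ be the finite set of vector valuations of a problem whose $n$ criteria are to be minimized. We assume $|Y|\ge 2$, since for a single point there is nothing to prove.

A valuation $\tilde y\in Y$ is *efficient* if no other $y\in Y$ satisfies $y\le\tilde y$ componentwise, that is, if

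$$\forall y\in Y\setminus\{\tilde y\}\quad \exists j\in N_n:\quad y_j>\tilde y_j. \tag{1}$$

The weights range over the set

$$\Lambda_n=\Big\{\lambda\in\mathbb R^n:\ \sum_{i=1}^n\lambda_i=1,\ \ \lambda_i>0\ \ \forall i\in N_n\Big\}.$$

The sufficiency part of both tests is the following standard observation.

**LEMMA.** *If $\lambda\in\Lambda_n$ and $\varphi$ is strictly increasing, then every minimizer $\tilde y$ of $\sum_{i=1}^n\lambda_i\varphi(y_i)$ over $Y$ is efficient.*

*Proof.* A point $y\in Y$ with $y\le\tilde y$ and $y\ne\tilde y$ would give a strictly smaller sum. ∎

Put

$$\Delta=\min\{y'_i-y_i:\ y,y'\in Y,\ i\in N_n,\ y_i<y'_i\},\qquad \alpha=n^{1/\Delta}.$$

**THEOREM 1** ([1, Theorem 1]). *Let $Y\subset\mathbb R^n$ be finite and $a\ge\alpha$. A valuation $\tilde y\in Y$ is efficient if and only if, for some $\lambda\in\Lambda_n$,*

$$\sum_{i=1}^n\lambda_i a^{\tilde y_i}=\min\Big\{\sum_{i=1}^n\lambda_i a^{y_i}:\ y\in Y\Big\}. \tag{2}$$

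*Proof.* Since $a>1$, sufficiency follows from the Lemma. Conversely, let $\tilde y$ be efficient. Take $\lambda_i=c\,a^{-\tilde y_i}$, where $c>0$ makes the weights sum to $1$. For any other $y\in Y$, condition (1) gives an index $j$ with $y_j-\tilde y_j\ge\Delta$, and so

$$\sum_{i=1}^n\lambda_i a^{y_i}\;>\;c\,a^{y_j-\tilde y_j}\;\ge\;c\,a^{\Delta}\;\ge\;c\,n\;=\;\sum_{i=1}^n\lambda_i a^{\tilde y_i}.\qquad ∎$$

The proof gives somewhat more than is stated in [1]. The weights depend only on $a$ and $\tilde y$, and they make $\tilde y$ the *unique* minimizer, even for $a=\alpha$. Also, finiteness serves only to provide the gap $\Delta$. The test therefore holds for any set $Y$ in which distinct values of each criterion differ by at least a fixed $\Delta>0$, for instance for every $Y\subseteq\mathbb Z^n$ when $a\ge n$.

Now let $Y\subset\mathbb R^n_+$, with zero coordinates allowed, and put

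$$\gamma=\min\{y'_i/y_i:\ y,y'\in Y,\ i\in N_n,\ 0<y_i<y'_i\},\qquad \beta=\frac{\log n}{\log\gamma}.$$

If there are no such ratios, put $\beta=0$.

**THEOREM 2** ([1, Theorem 2]). *Let $Y\subset\mathbb R^n_+$ be finite, $b>0$ and $b\ge\beta$. A valuation $\tilde y\in Y$ is efficient if and only if, for some $\lambda\in\Lambda_n$,*

$$\sum_{i=1}^n\lambda_i\tilde y_i^{\,b}=\min\Big\{\sum_{i=1}^n\lambda_i y_i^{\,b}:\ y\in Y\Big\}. \tag{3}$$

*Proof.* Sufficiency again follows from the Lemma. Let $\tilde y$ be efficient, and let $m$ be the least positive number among the $y_i^b$, $y\in Y$, $i\in N_n$. Take

$$w_i=\max\{\tilde y_i^{\,b},\ m/n\},\qquad \lambda_i=c/w_i,$$

where $c>0$ makes the weights sum to $1$. For any other $y\in Y$, choose $j$ as in (1). Then $y_j>0$, so $y_j^b\ge m$. Also $y_j^b\ge n\tilde y_j^{\,b}$, because either $\tilde y_j=0$ or $(y_j/\tilde y_j)^b\ge\gamma^b\ge n$. Hence $y_j^b\ge nw_j$, and

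$$\sum_{i=1}^n\lambda_i y_i^{\,b}\;\ge\;c\,y_j^{\,b}/w_j\;\ge\;c\,n\;\ge\;\sum_{i=1}^n\lambda_i\tilde y_i^{\,b}.\qquad ∎$$

The hypothesis of Lemma 2 of [1], on which both tests rest in that paper, amounts to $\beta\le1$. That lemma is thus recovered as the case $b=1$ of Theorem 2.

The next statement shows that $\alpha$ is the best bound depending only on $n$ and $\Delta$, and $\beta$ the best depending only on $n$ and $\gamma$. Similar configurations of $n+1$ points are used to show the tightness of approximation bounds in [13, Theorem 5.5].

**THEOREM 3.** *Let $n\ge2$.*

(i) *For any $\Delta>0$ and $1<a<n^{1/\Delta}$, some finite set $Y\subset\mathbb R^n$ with least gap $\Delta$ has an efficient valuation for which (2) fails for every $\lambda\in\Lambda_n$.*

(ii) *For any $\gamma>1$ and $0<b<\log n/\log\gamma$, some finite set $Y\subset\mathbb R^n_+$ with least ratio $\gamma$ has an efficient valuation for which (3) fails for every $\lambda\in\Lambda_n$.*

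*Proof.* (i) Since $a>1$ and $a^\Delta<n$, there is $L\ge\Delta$ with $a^\Delta+(n-1)a^{-L}<n$. Let $Y=\{0,y^1,\dots,y^n\}$, where $y^j$ has $j$-th coordinate $\Delta$ and all other coordinates $-L$. The least gap is $\Delta$, and $0$ is efficient by (1). For any $\lambda\in\Lambda_n$ the convolution equals $1$ at the point $0$, while its mean over $y^1,\dots,y^n$ is

$$\frac1n\sum_{j=1}^n\sum_{i=1}^n\lambda_i a^{y^j_i}=\frac{a^\Delta+(n-1)a^{-L}}{n}<1.$$

So $0$ is not a minimizer.

(ii) Take the set from (i) with $\Delta=\ln\gamma$ and $a=e^b$, and replace every coordinate $t$ by $e^t$. This preserves efficiency, turns the least gap $\Delta$ into the least ratio $\gamma$, and turns (2) into (3). ∎

We close by stating the nearest earlier result, which is not used above.

**THEOREM 4** ([8, Theorem 3.2, part 1]). *Let $Y\subset\mathbb Z^n\cap[0,M]^n$, let $r\in\mathbb Z^n_+$ satisfy $r\le y$ for all $y\in Y$, and let $p>\log n/\log(1+1/M)$. Then every efficient $\tilde y\in Y$ minimizes $\sum_{i=1}^n\big(\mu_i(y_i-r_i)\big)^p$ over $Y$ for some nonnegative rational weights $\mu_1,\dots,\mu_n$.*

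The proof in [8] takes $\mu_i=1/(\tilde y_i-r_i)$ and bounds the sum from below by a single term. The proofs of Theorems 1 and 2 use the same mechanism, and I do not claim it as new. In [8], however, the coordinates with $\tilde y_i=r_i$ need a second kind of weight and a separate case, and the estimates pass through integrality and the bound $M$. Theorem 4 does not contain Theorem 1, which concerns arbitrary real data and includes the endpoint $a=\alpha$.

The simplification consists in applying reciprocal weights directly to the exponentials. These never vanish, and their ratios depend only on the differences $y_i-\tilde y_i$. No reference point, case distinction, integrality or upper bound is then needed, and the constant $n^{1/\Delta}$ comes out exactly. The case $a=\alpha$ of Theorem 1 also appears in [2], and related tests are given in [3, 4]. The full texts of [2–4, 9, 10] were not available to me, so this comparison does not extend to their proofs.
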